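# The Cost of an Unknown Index in the Non-Monotone Single-Index Bandit Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the single-index bandit problem, in which the expected reward is an unknown, possibly non-monotone function of an unknown projection of a $d$-dimensional arm feature. The optimal dependence on the horizon was recently shown to be $T^{2/3}$. However, the known efficient algorithms learn the projection by forced exploration, which puts a power of $d$ in front of $T^{2/3}$. We determine when this factor is necessary, and the answer depends on the number of arms $K$. First, we show that after a short warm-up the index can be learned at the parametric rate from exploitation rounds alone. For fixed $K$, this gives a polynomial-time algorithm with regret $\tilde O(T^{2/3}+\sqrt{dT})$, which we prove is minimax optimal. Second, we show that once $K$ reaches order $\log T$, the best polynomial-time regret is $d^{1/3\pm o(1)}T^{2/3}$, assuming the hardness of continuous learning with errors. The upper bound extends to smooth, sparse and multi-index models.

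## 1 Introduction

In a contextual bandit problem, a learner repeatedly sees the features of several arms, selects one arm, and observes its reward. Linear and generalized linear models are the usual way of sharing information between arms. Both require the learner to know the link function that turns a linear score into an expected reward.

Single-index bandits, introduced by Kang et al. (2026), drop this requirement. When the link is increasing, it suffices to learn the index direction, and $\tilde O(\sqrt T)$ regret is attainable. When it is not monotone, the link must be learned as well. Dey, Bhore, and Ghosh (2026) showed that the optimal rate in the horizon is then $T^{2/3}$.

Their result leaves the dependence on the dimension undetermined. The existing efficient algorithms select arms uniformly for $n$ rounds and estimate the index from these rounds. The estimation error is at best of order $\sqrt{d/n}$, so the resulting bound $n+T\sqrt{d/n}$ is never smaller than $d^{1/3}T^{2/3}$. Yet the index has only $d$ parameters, and exhaustive search pays only an additive $\tilde O(\sqrt{dT})$ for it when $K$ is small. It is natural to ask which of the two prices an efficient algorithm must pay.

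Our starting point is an idea that Ichikawa et al. (2024) developed for greedy sparse linear bandits. If one arm is independent of the others, selection only multiplies its density by a function of the projection used to select. They also observe that a mixture component of weight $c$ in each of $K$ independent arms survives with weight $c^K$. They use these facts to keep a Gram matrix nondegenerate. We use the same structure to control the bias of a semiparametric estimator.

We answer the question from two sides. First, the selection bias of a reweighted Stein estimator is a small multiple of the current index error, so repeated estimation removes it. Second, the cost of this approach grows exponentially in $K$, and under a standard lattice assumption no efficient algorithm avoids such growth. For Gaussian features and constant signal strength, the polynomial-time regret is therefore

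$$
T^{2/3}+\min\Big\{2^{\Theta(K)}\sqrt{dT},\ d^{1/3}T^{2/3}\Big\}.
$$

For fixed $K$, the lower bound is unconditional and tight up to logarithms for all $T\ge d$. For growing $K$, it is conditional, holds for $T=d^c$ with any $c>4$, and is tight up to $d^{o(1)}$ and the base of the exponential.

Section 2 reviews earlier work, and Section 3 sets up the problem. Section 4 develops the index estimator, and Section 5 derives regret bounds from it. Section 6 gives the lower bounds, and Section 7 concludes. The proofs are in the appendix.

## 2 Related Works

Kang et al. (2026) obtained $\tilde O(dK^{3/2}\sqrt T)$ regret for increasing links, and a rate of $T^{3/4}$ for general links with Gaussian features. Dey, Bhore, and Ghosh (2026) combined uniform exploration with UCB on bins. They state a bound of $\tilde O(d^2T^{2/3})$ for an $\ell_1$-normalized index, and their lower bound uses $d=1$ and about $T^{1/3}\log T$ arms. Both papers assume a known feature density and a link with nonzero mean derivative. Liu, Kang, and Lee (2026) treat low-rank indices. A recent preprint (arXiv:2612.34438) obtains $\tilde O(T^{(r+1)/(r+2)})$ for coordinatewise monotone links of $r$ indices. Ma and Cai (2025) study a related nonparametric model with single-index rewards.

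Learning without forced exploration has mainly been studied for linear rewards (Kannan et al. 2018; Bastani, Bayati, and Khosravi 2021; Ichikawa et al. 2024). For increasing links, Kang et al. (2026) reuse greedy samples through the score function of the selected feature's density, and Arya and Ong (2026) learn a two-arm decision boundary greedily. For a non-monotone link, the selected density is discontinuous and changes every round. Our analysis never differentiates it.

We borrow several tools:

- The moment identities come from Stoker (1986) and Janzamin, Sedghi, and Anandkumar (2014).
- Improving an index estimate by repeated estimation goes back to Hristache, Juditsky, and Spokoiny (2001).
- Our weights use the geometric resampling of Neu and Bartók (2013), and we boost confidence as in Hsu and Sabato (2016).
- The low-dimensional policy is local polynomial UCB with misspecification (Lattimore, Szepesvári, and Weisz 2020; Liu, Wang, and Singh 2021).

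On the hardness side, Song, Zadik, and Bruna (2021) showed that a noisy cosine neuron is hard to learn. That result does not apply here, because a nonzero mean derivative makes the index efficiently learnable. We must instead show that learning it accurately enough is expensive in regret.

## 3 Preliminary

### 3.1 Problem Setup

In each round $t\in[T]$, the learner observes $K\ge2$ features $X_1^t,\dots,X_K^t\in\mathbb R^d$, drawn independently from a distribution $P$. It selects $a_t\in[K]$ and receives

$$
y_t=F(X^t_{a_t})+\eta_t,\qquad F(x)=f(\Theta^\top x).
$$

The link $f:\mathbb R^r\to\mathbb R$ and the matrix $\Theta\in\mathbb R^{d\times r}$, which has orthonormal columns, are unknown. The single-index problem is $r=1$, where we write $\theta$ for $\Theta$. The noise is centered and $1$-sub-Gaussian given everything that precedes it, including the learner's randomization in round $t$. The regret is

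$$
R(T)=\sum_{t=1}^T\mathbb E\Big[\max_aF(X_a^t)-F(X^t_{a_t})\Big].
$$

**Assumption 1.** The link is $1$-Lipschitz and $|f|\le1$. For a known $s\ge1$ and every $z_0$, there is a polynomial $q$ of degree less than $s$, with coefficients in $[-1,1]$, such that $|f(z)-q(z-z_0)|\le\|z-z_0\|^s$ for all $z$.

For $s=1$, the second sentence follows from the first.

We write $\|\cdot\|$ for Euclidean and operator norms, and $\sigma_r$ for the $r$-th singular value. For $d\times r$ matrices with orthonormal columns, let

$$
\operatorname{dist}(W,\Theta)=\|WW^\top-\Theta\Theta^\top\|=\|(I-\Theta\Theta^\top)W\|.
$$

The parameters $r$, $s$ and $k$ (introduced next) are known constants. The notation $\tilde O$ hides factors depending on them and powers of $\log(KT)$.

### 3.2 Stein Matrix

Let $p$ be the density of $P$, and let $S_i=(-1)^i\nabla^ip/p$. Fix an order $k\ge1$. Stack the entries of $S_0,\dots,S_{k-1}$ into a vector $S(x)\in\mathbb R^D$, where $D=\sum_{i<k}d^i$, and define

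$$
J(x)=-\frac{\nabla(pS^\top)(x)}{p(x)}\in\mathbb R^{d\times D},\qquad A=\mathbb E[F(X)J(X)].
$$

For $k=1$, we have $S=1$, and $J=-\nabla\log p$ is the usual score function.

**Assumption 2.** The density is positive and $k$ times continuously differentiable. The learner can evaluate $J$ and sample from $P$ in polynomial time. For a known $M$, all unit vectors $v,b$, and all $u>0$,

$$
\mathbb E(v^\top Jb)^2\le M^2,\qquad \mathbb E(S^\top b)^2\le M^2,\qquad \Pr(|v^\top X|>u)\le2e^{-u^2/2}.
$$

**Assumption 3.** $\sigma_r(A)\ge\mu>0$. We put $\kappa=M/\mu$, which is at least $1$.

For $r=k=1$, we have $A=\mathbb E[f'(\theta^\top X)]\theta$, so Assumption 3 is the nonzero mean derivative condition of the earlier papers. They normalize $\theta$ in $\ell_1$. For Gaussian features, converting to our normalization multiplies $\kappa$ by at most $\sqrt d$.

For $W$ with orthonormal columns, let $\Pi_W$ be the block-diagonal matrix with blocks $1,W,\dots,W^{\otimes(k-1)}$. It has $D'=\sum_{i<k}r^i$ orthonormal columns.

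**Lemma 1.** *If $\omega$ is bounded, measurable, and constant on lines parallel to $v$, then*

$$
\mathbb E[\omega F\,v^\top J]=\mathbb E[\omega\,(\partial_vF)\,S^\top].
$$

*Moreover, $A=\Theta\Theta^\top A\,\Pi_\Theta\Pi_\Theta^\top$.*

The lemma needs no smoothness of $\omega$, which will represent the effect of arm selection.

## 4 Index Estimation under Arm Selection

### 4.1 Basic Assumption for the Arm Selection Policy

Let $W$ be the current estimate of $\Theta$.

**Assumption 4.** Before seeing the features of round $t$, the learner fixes a measurable function $g_t:\mathbb R^r\to\mathbb R$, which may depend on the whole past. With probability $\epsilon\in[0,1]$, it selects arm $1$. Otherwise it maximizes $g_t(W^\top X_a^t)$, breaking ties toward the smallest index.

The value $\epsilon=0$ is allowed, and is the case of main interest.

Fix an integer $m\ge1$ and define a weight $G_t$ as follows. If $a_t\ne1$, put $G_t=0$. Otherwise, keep $X_1^t$ and simulate the selection with fresh competing features and a fresh coin, until arm $1$ is selected again or $m$ trials have been made. Let $G_t$ be the number of trials. This uses no rewards.

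**Lemma 2.** *Conditionally on the past, there is a function $\omega_t:\mathbb R^r\to[0,1]$ such that*

$$
\mathbb E[G_t\mid X_1^t=x]=\omega_t(W^\top x),\qquad \mathbb E[G_t^2\mid X_1^t=x]\le m,
$$

$$
\mathbb E_{X\sim P}\big(1-\omega_t(W^\top X)\big)^2\le\nu^2:=\min\{m^{-1/(K-1)},\,e^{-2\epsilon m}\}.
$$

Thus $G_ty_tJ(X_1^t)$ estimates $A$ with a bias of order $\nu$. Without forced exploration, driving $\nu$ to zero would make the variance too large. The next lemma shows that a small constant $\nu$ is enough.

**Lemma 3.** *Let $\omega:\mathbb R^r\to[0,1]$ satisfy $\mathbb E(1-\omega(W^\top X))^2\le\nu^2$. Put $A_\omega=\mathbb E[\omega(W^\top X)F(X)J(X)]$. If $\operatorname{dist}(W,\Theta)\le\alpha<1$, then*

$$
\|A_\omega-A\|\le M\nu,\qquad \|(I-\Theta\Theta^\top)A_\omega\|\le\frac{2M\nu\,\alpha}{\sqrt{1-\alpha^2}}.
$$

Only the second quantity moves the estimated subspace, and it is proportional to the current error.

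### 4.2 Proposed Estimator

Put $L=\lceil16\log T\rceil$ and $C_0=3\cdot10^4k^2$. Epoch $j\ge0$ consists of $L$ blocks of $n_j$ rounds, where

$$
n_0=\lceil C_0\kappa^2dD\rceil,\qquad n_j=2^{j-1}\lceil C_0\kappa^2mdD'\rceil\quad(j\ge1).
$$

1. In epoch $0$, always select arm $1$ and put $Y_t=y_tJ(X_1^t)$.
2. In epoch $j\ge1$, follow Assumption 4 with $W=W_j$ and put $Y_t=G_ty_tJ(X_1^t)\Pi_{W_j}$.
3. For each block, average the $Y_t$ and take the top $r$ left singular vectors as a candidate.
4. For each candidate, find the smallest $\operatorname{dist}$-ball around it containing more than half of the $L$ candidates. Let $W_{j+1}$ be a candidate with the smallest radius.

**Theorem 1.** *Suppose that Assumptions 1–4 hold and $\nu\le1/(30\kappa)$. With probability at least $1-1/T$, every epoch $j\ge1$ satisfies*

$$
\operatorname{dist}(W_j,\Theta)\le\alpha_j:=\frac{2^{-(j-1)/2}}{2k}.
$$

*Epoch $0$ has $\tilde O(\kappa^2d^k)$ rounds. If $T_j$ rounds are played in epoch $j$, then $\sum_{j\ge1}T_j\alpha_j=\tilde O(\kappa\sqrt{mdT})$.*

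**Remark 1.** The value $\mu$ need not be known. Before starting, run epoch $0$ with block lengths $n=1,2,4,\dots$. Stop when the median $\hat\sigma$ of the $r$-th singular values of the block averages is at least $3e$, where $e=M\sqrt{8dD/n}$. The block bound in the proof of Theorem 1 gives $|\hat\sigma-\sigma_r(A)|\le e$ at each step, except with probability $T^{-2}$. Hence the procedure stops once $e\le\sigma_r(A)/4$, and $\mu=\hat\sigma/2$ lies between $\frac38\sigma_r(A)$ and $\sigma_r(A)$. The cost is of the same order as epoch $0$.

### 4.3 Examples

For $P=N(0,I_d)$, the $S_i$ are Hermite tensors, and Assumption 2 holds with $M^2=k!$. Under a mixture, $S$ and $J$ are posterior averages of their componentwise versions, so the moment bounds are preserved by Jensen's inequality. After rescaling, this covers Gaussian mixtures with bounded means and well-conditioned covariances.

For standard Gaussian features, Assumption 3 holds for some $k$ whenever $f$ is not constant along any direction. To see this, let $v\in\operatorname{span}\Theta$ satisfy $v^\top A=0$ for all $k$. By Lemma 1, every Hermite coefficient of $\partial_vF$ vanishes, so $v=0$. These null spaces decrease with $k$, so they reach $\{0\}$ at a finite order. The resulting $k$ and $\mu$ depend on $f$ but not on $d$. For instance, $f(z)=e^{-z^2/2}$ has zero mean derivative but is covered with $k=2$.

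## 5 Application to Several Settings

We now choose $g_t$ to be an upper confidence bound. Put $h=T^{-1/(2s+r)}$ and $\ell=\sqrt{2\log(4rKT^2)}$, and cover $[-\ell,\ell]^r$ by disjoint cubes of side $h$.

For a cube $B$, let $\psi_B(z)$ list the monomials of degree less than $s$ in the offset of $z$ from the center of $B$. Suppose that $N_B$ earlier rounds of the current epoch $j$ had a selected projection $z_i=W_j^\top X^i_{a_i}$ in $B$. Using these rounds, set

$$
V_B=I+\sum_i\psi_B(z_i)\psi_B(z_i)^\top,\qquad \hat c_B=V_B^{-1}\sum_iy_i\psi_B(z_i).
$$

With a sufficiently large constant $C$ and $\zeta_j=C(h^s+\ell\alpha_j)$, define

$$
g_t(z)=\psi_B(z)^\top\hat c_B+\big(C\ell+\zeta_j\sqrt{N_B}\big)\|\psi_B(z)\|_{V_B^{-1}}\qquad(z\in B).\tag{1}
$$

Outside the cubes, put $g_t=0$.

**Theorem 2.** *Under Assumptions 1–3, there is an explicit choice of $\epsilon$ and $m$ for which the algorithm runs in time $\operatorname{poly}(d,K,T)$ and*

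$$
R(T)=\tilde O\Big(T^{\frac{s+r}{2s+r}}+\min\big\{(30\kappa)^K\sqrt{dT},\ (\kappa^2d)^{1/3}T^{2/3}\big\}+\kappa^2d^k\Big).
$$

*The first term of the minimum is attained with $\epsilon=0$.*

The second term of the minimum is what well-tuned forced exploration gives. The improvement is the first term.

**Lipschitz links.** For $r=s=k=1$, the warm-up costs $\tilde O(\min\{T,\kappa^2d\})$, which is absorbed by either term of the minimum.

**Corollary 1.** *For $r=s=k=1$ and fixed $K$ and $\kappa$, the regret is $\tilde O(T^{2/3}+\sqrt{dT})$.*

**Smooth and multi-index links.** The first term of Theorem 2 is the rate for a known index, and it needs no monotonicity. For $s>r$ and fixed $K$, the exponent of $T$ falls below $2/3$, which the forced exploration bound cannot do. For example, $r=1$ and $s=2$ give $T^{3/5}$.

**Sparse indices.** Suppose that $r=k=1$ and $\theta$ has at most $s_0$ nonzero entries, with $s_0$ known. In step 3, keep only the $s_0$ entries of largest magnitude before normalizing.

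**Corollary 2.** *If also $\mathbb E\|J(X)\|_\infty^2=O(M^2\log(2d))$, as holds for Gaussian features, then the regret bound of Theorem 2 holds with $d$ replaced by $s_0\log^2(2d)$.*

## 6 Lower Bounds

In this section, $P=N(0,I_d)$ and the noise is $N(0,1)$. The constant $\mu_0>0$ depends only on $r$ and $s$.

### 6.1 A Fixed Number of Arms

**Theorem 3.** *Fix $K\ge2$, $r$ and $s$. Consider the instances satisfying Assumptions 1 and 3 with $\mu=\mu_0$ and $k=\min\{r,2\}$. Every learner has worst-case regret $\Omega(T^{(s+r)/(2s+r)})$. If $r=s=1$ and $T\ge d$, its worst-case regret is $\Omega(T^{2/3}+\sqrt{dT})$.*

Corollary 1 is therefore minimax optimal in both $d$ and $T$, already for two arms.

### 6.2 A Growing Number of Arms

**Assumption 5 (Continuous LWE).** Let $u$ be a hidden uniform unit vector in $\mathbb R^n$, let $\gamma=2\sqrt n$, and let $\beta=n^{-c'}$ for any constant $c'>0$. A planted sample is $(x,b)$, where

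$$
x\sim N(0,I_n),\qquad b=\gamma u^\top x+e\bmod1,\qquad e\sim N(0,\beta^2).
$$

In a null sample, $b$ is uniform and independent of $x$. No randomized polynomial-time algorithm distinguishes independent planted samples from null samples with advantage bounded away from zero.

Bruna et al. (2021) derive this from the quantum hardness of approximating worst-case lattice problems within polynomial factors. Gupte, Vafa, and Vaikuntanathan (2022) give a classical reduction from LWE. As is customary for this problem, reals are given to polynomially many bits and we suppress rounding.

**Theorem 4.** *Suppose that Assumption 5 holds. Fix $c>4$ and $\xi>0$. Let $T=\lceil d^c\rceil$, and let $K=K(d)\in[2,T]$ be efficiently computable. No polynomial-time learner guarantees, for all large $d$,*

$$
R(T)\le d^{-\xi}\min\big\{2^{K/2}\sqrt{dT},\ d^{1/3}T^{2/3}\big\}
$$

*on all instances with $r=s=k=1$ and $\mu=\mu_0$. This holds even if the learner is told the link.*

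The hard link is a smooth ramp followed by a plateau, with a small, fast oscillation added. Choosing well on the plateau requires a very accurate index. The oscillation determines the index statistically, but it is hard to decode. The ramp is easy to use, but sampling it costs regret unless all $K$ arms miss the plateau.

**Remark 2.** The obstruction is computational. Exp4 has regret $O(\sqrt{KT\log N})$ against $N$ policies for bounded rewards (Auer et al. 2002). Clip the rewards at $O(\ell)$, and use the greedy policies of a $1/T$-net of indices and a $T^{-1/3}$-net of Lipschitz links on $[-\ell,\ell]$. Then $\log N=\tilde O(d+T^{1/3})$, and the best of these policies has regret $\tilde O(T^{2/3})$. For $K=\lceil\log_2T\rceil$ and $T=d^5$, this gives $\tilde O(T^{2/3})$ in exponential time. By Theorems 2 and 4, the polynomial-time optimum is $d^{1/3\pm o(1)}T^{2/3}$.

## 7 Discussion and Conclusion

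We determined what an unknown index costs in the non-monotone single-index bandit problem. With a fixed number of arms, exploitation supplies enough information, and the cost is an additive $\sqrt{dT}$ up to logarithms. With logarithmically many arms, forced exploration is essentially optimal among efficient algorithms under Assumption 5.

Several questions remain. First, the bases $30\kappa$ and $\sqrt2$ in Theorems 2 and 4 do not match, and Theorem 4 does not cover $T\le d^4$. Second, for $s>1$ or $k>1$, we do not claim that the terms involving $d$ are optimal. Finally, like the earlier Stein-based algorithms, ours needs to know the feature distribution.

## A Proof of the lemma in Section 3

### Proof of Lemma 1

Fix $b\in\mathbb R^D$ and put $\psi=pS^\top b$. This function is continuously differentiable, and $\partial_v\psi=-p\,v^\top Jb$. Both $\psi$ and $\partial_v\psi$ are integrable by Assumption 2. By Fubini's theorem, they are integrable on almost every line parallel to $v$, so $\psi$ tends to zero at both ends of such a line. On that line, $\omega$ is constant and $F$ is bounded and Lipschitz. Integrating by parts along each line, and then integrating over the lines, proves the identity.

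Taking $\omega=1$ and $v\perp\Theta$ gives $v^\top A=0$. Each block of $A$ is a flattening of the symmetric tensor $\mathbb E[FS_{i+1}]$. A symmetric tensor annihilated by $v$ in one position is annihilated by it in every position. Each block thus lies in a tensor power of $\operatorname{span}\Theta$, which is the second claim. ∎

## B Proofs of the results in Section 4

### Proof of Lemma 2

Condition on the past, and define

$$
U(x)=\Pr_{X'\sim P}\big(g_t(W^\top X')\le g_t(W^\top x)\big).
$$

Given $X_1^t=x$, arm $1$ is selected with probability

$$
\pi(x)=\epsilon+(1-\epsilon)U(x)^{K-1}\ge\max\{\epsilon,U(x)^{K-1}\}.
$$

This depends on $x$ only through $W^\top x$. The simulated trials are independent, so

$$
\mathbb E[G_t\mid X_1^t=x]=\pi\sum_{i=0}^{m-1}(1-\pi)^i=1-(1-\pi)^m=:\omega_t.
$$

Since $G_t\le m$, the conditional second moment is at most $m$.

We have $(1-\omega_t)^2\le e^{-2m\pi}\le e^{-2\epsilon m}$. Also, $U(X)$ is a distribution function evaluated at its own random variable, so $\Pr(U(X)\le u)\le u$. Hence

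$$
\mathbb E(1-\omega_t)^2\le\int_0^\infty e^{-2mu^{K-1}}du=\Gamma\Big(1+\frac1{K-1}\Big)(2m)^{-1/(K-1)}\le m^{-1/(K-1)}.\qquad∎
$$

### Proof of Lemma 3

Write $\bar\omega=1-\omega(W^\top X)$. For unit vectors $v,b$, the Cauchy–Schwarz inequality gives $|\mathbb E[\bar\omega Fv^\top Jb]|\le M\nu$. This is the first bound.

For the second, let $v\perp\Theta$ be a unit vector, and put

$$
u=\Theta(W^\top\Theta)^{-1}W^\top v.
$$

We have $\|W^\top v\|\le\alpha$ and $\sigma_r(W^\top\Theta)\ge\sqrt{1-\alpha^2}$, so $\|u\|\le\alpha/\sqrt{1-\alpha^2}$.

Since $W^\top(v-u)=0$, the weight $\bar\omega$ is constant along $v-u$. We apply Lemma 1 in this direction and use $v^\top A=0$ and $\partial_vF=0$:

$$
\begin{aligned}
v^\top A_\omega b
&=-\mathbb E[\bar\omega F\,u^\top Jb]-\mathbb E[\bar\omega F\,(v-u)^\top Jb]\\
&=-\mathbb E[\bar\omega F\,u^\top Jb]+\mathbb E[\bar\omega\,(\partial_uF)\,S^\top b].
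\end{aligned}
$$

Each term is at most $M\nu\|u\|$ in absolute value. ∎

### Proof of Theorem 1

**Sampling error.** Consider a block of epoch $j\ge1$. By Lemma 2, $Y_t$ has conditional mean $A_{\omega_t}\Pi_{W_j}$ given the past. The conditional second moment of the reward is at most $2$, so

$$
\mathbb E\big[\|Y_t\|_F^2\mid\text{past}\big]\le2mM^2dD'.
$$

The block average is therefore $\bar Y=A_\omega\Pi_{W_j}+E$, where $\omega$ is the average of the $\omega_t$ and $E$ is an average of martingale differences. By convexity, every realization of $\omega$ satisfies the hypothesis of Lemma 3.

By Chebyshev's inequality, with probability at least $3/4$ given the history before the block,

$$
\|E\|_F\le M\sqrt{8mdD'/n_j}\le\mu\alpha_j/30.
$$

Call such a block good. In epoch $0$, we have $\bar Y=A+E$, and a block is good if $\|E\|_F\le M\sqrt{8dD/n_0}\le\mu\alpha_1/30$. This also has conditional probability at least $3/4$.

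By the Azuma–Hoeffding inequality, more than half of an epoch's blocks are good, except with probability $e^{-L/8}\le T^{-2}$. With probability at least $1-1/T$, this holds in every completed epoch. We work on that event.

**Two deterministic facts.** If $\hat W$ consists of the top $r$ left singular vectors of $\bar Y$, the singular value decomposition gives

$$
\operatorname{dist}(\hat W,\Theta)\le\|(I-\Theta\Theta^\top)\bar Y\|/\sigma_r(\bar Y).\tag{2}
$$

Next, suppose that more than half of the candidates are within $e$ of $\Theta$. Each of these has radius at most $2e$ in step 4. The chosen ball contains one of them, so its center is within $3e$ of $\Theta$.

**Induction.** In a good block of epoch $0$, we have $\sigma_r(\bar Y)\ge\mu/2$, and (2) is at most $\alpha_1/15$. Thus $\operatorname{dist}(W_1,\Theta)\le\alpha_1$.

Suppose that $\operatorname{dist}(W_j,\Theta)\le\alpha_j$. The square matrix $\Pi_\Theta^\top\Pi_{W_j}$ has diagonal blocks $(\Theta^\top W_j)^{\otimes i}$. Its smallest singular value is at least $(1-\alpha_j^2)^{(k-1)/2}\ge3/4$. By Lemma 1, $\sigma_r(A\Pi_{W_j})\ge3\mu/4$.

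In a good block, Lemma 3 with $M\nu\le\mu/30$ and $\alpha_j\le1/2$ now gives

$$
\sigma_r(\bar Y)\ge\frac\mu2,\qquad \|(I-\Theta\Theta^\top)\bar Y\|\le\frac{\mu\alpha_j}{12}+\frac{\mu\alpha_j}{30}.
$$

By (2), the candidate is within $7\alpha_j/30$ of $\Theta$. Hence $\operatorname{dist}(W_{j+1},\Theta)\le0.7\alpha_j\le\alpha_{j+1}$.

**Summation.** We have $T_j\le Ln_j$ and $\alpha_j\le\sqrt{n_1/n_j}$, so $T_j\alpha_j\le\sqrt{Ln_1T_j}$. There are $O(\log T)$ epochs, which gives the stated sum. The length of epoch $0$ follows from $dD\le kd^k$. ∎

## C Proofs of the results in Section 5

### Proof of Theorem 2

**Approximation.** Aligning principal vectors gives an orthogonal matrix $O_j$ such that

$$
\|\Theta-W_jO_j\|\le\sqrt2\operatorname{dist}(W_j,\Theta).
$$

The matrices $W_j$ and $O_j$ are fixed before the features of epoch $j$ are drawn. We apply the tail bound of Assumption 2 to the columns of $W_j$ and of $\Theta-W_jO_j$, and use Theorem 1. Except with probability $2/T$, every feature $X$ of every epoch $j\ge1$ satisfies

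$$
\|W_j^\top X\|_\infty\le\ell,\qquad |F(X)-f(O_j^\top W_j^\top X)|\le\sqrt{2r}\,\ell\alpha_j.
$$

By Assumption 1, each cube has a vector $c_B$ of norm $O(1)$, fixed during the epoch, such that

$$
|F(X)-c_B^\top\psi_B(W_j^\top X)|\le\zeta_j\tag{3}
$$

for all these features with $W_j^\top X\in B$.

**Confidence bounds.** Abbreviate $\psi_i=\psi_B(z_i)$. Theorem 1 of Abbasi-Yadkori, Pál, and Szepesvári (2011) states that, with probability at least $1-\delta$, at all times

$$
\Big\|\sum_i\eta_i\psi_i\Big\|_{V_B^{-1}}^2\le\log\det V_B+2\log(1/\delta).
$$

After a union bound over cubes and epochs, this norm is $O(\ell)$ except with probability $1/T$.

The approximation errors $\Delta_i$ in (3) satisfy

$$
\Big\|\sum_i\Delta_i\psi_i\Big\|_{V_B^{-1}}\le\Big(\sum_i\Delta_i^2\Big)^{1/2}\le\zeta_j\sqrt{N_B}.
$$

Regularization contributes at most $\|c_B\|$. Thus $\|\hat c_B-c_B\|_{V_B}\le C\ell+\zeta_j\sqrt{N_B}$. In a round that maximizes (1), the regret is consequently at most $2\zeta_j$ plus twice the selected arm's bonus, which is the second term of (1).

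**Summation.** The vectors $\psi_i$ have constant dimension and bounded norm. The identity $\det(V+\psi\psi^\top)=\det V\,(1+\|\psi\|_{V^{-1}}^2)$ shows that their squared $V_B^{-1}$-norms sum to $O(\log T)$ within a cube and an epoch. A cube selected $n$ times therefore contributes $\tilde O(\sqrt n+\zeta_jn)$.

There are $\tilde O(h^{-r})$ cubes, so epoch $j$ contributes $\tilde O(\sqrt{h^{-r}T_j}+\zeta_jT_j)$. We add the warm-up, the forced rounds and the failure events. Whenever $\nu\le1/(30\kappa)$, this gives

$$
R(T)=\tilde O\Big(T^{\frac{s+r}{2s+r}}+\kappa\sqrt{mdT}+\epsilon T+\kappa^2d^k\Big).
$$

Both of the following choices meet the condition on $\nu$:

$$
\epsilon=0,\ \ m=\big\lceil(30\kappa)^{2(K-1)}\big\rceil;\qquad\quad \epsilon=(\kappa^2d/T)^{1/3},\ \ m=\big\lceil\epsilon^{-1}\log(30\kappa)\big\rceil.
$$

They give the two terms of the minimum, and we use the better one. If the minimum is at least $T$, the claim is trivial and no estimation is needed. Otherwise the chosen parameters satisfy $\epsilon\le1$ and $m=\tilde O(T)$, so the running time is polynomial. ∎

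### Proof of Corollary 2

Replace $d$ in the block lengths by $Cs_0\log^2(2d)$, with $C$ large. Only the analysis of a block changes.

For $q\ge2$, martingale differences satisfy $\mathbb E\|\sum_tZ_t\|_q^2\le(q-1)\sum_t\mathbb E\|Z_t\|_q^2$ (Pinelis 1994). Taking $q=2+\log d$ gives

$$
\mathbb E\|E\|_\infty^2=O\big(mM^2\log^2(2d)/n_j\big).
$$

Hence $\sqrt{2s_0}\|E\|_\infty\le\mu\alpha_j/60$ with conditional probability at least $3/4$.

By Lemma 3, $A_\omega=c\theta+b$ with $|c|\ge29\mu/30$ and $\|b\|\le\mu\alpha_j/12$. Let $H$ be the thresholded average, and let $I$ be the union of the supports of $H$ and $\theta$. Since $H$ is a best $s_0$-sparse approximation of $\bar Y_I$,

$$
\|H-c\theta\|\le2\|\bar Y_I-c\theta\|\le2\big(\|b\|+\sqrt{2s_0}\|E\|_\infty\big)\le\mu\alpha_j/5.
$$

The candidate's distance is at most $\|H-c\theta\|/|c|\le7\alpha_j/30$, as the induction requires. Epoch $0$ is the same with $b=0$ and $m=1$. ∎

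## D Proofs of the results in Section 6

Fix a smooth nondecreasing function $\rho$ that equals $0$ on $(-\infty,-4]$, equals $1$ on $[0,\infty)$, and satisfies $|\rho'|,|\rho''|\le1$. Taylor's inequality for the nonnegative function $1-\rho$ gives

$$
\rho'(z)^2\le2(1-\rho(z)).\tag{4}
$$

For $0<h\le1$, define

$$
f_h(z)=\tfrac12\big(\rho(z)+h\cos(z/h)\big).
$$

This link satisfies Assumption 1 with $s=1$. For $Z\sim N(0,1)$, its mean derivative is $\frac12\mathbb E\rho'(Z)>0$, independently of $h$. We take $\mu_0$ no larger than this value. Below, $X^t$ denotes the selected feature.

**Lemma 4.** *There is an absolute constant $h_0>0$ such that, for all $h\le h_0$ and $K\ge2$, every learner facing $f_h$ satisfies*

$$
2R(T)\ge\sum_t\mathbb E\Big[\max_a\rho(\theta^\top X_a^t)-\rho(\theta^\top X^t)\Big]+h\sum_t\Big(\frac1{10}-\mathbb E\cos\frac{\theta^\top X^t}h\Big).
$$

*Proof.* Put $Z_a=\theta^\top X_a^t$. It suffices to give a rule that maximizes $\rho(Z_a)$ and has expected cosine at least $1/10$. If $Z_1,Z_2>0$, choose whichever of the two has the larger cosine. Otherwise choose the first positive $Z_a$, or the largest one if none is positive.

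The first case has probability $1/4$. As $h\to0$, its two phases converge to independent uniform angles $U_1,U_2$. Since $\mathbb E\max\{\cos U_1,\cos U_2\}=4/\pi^2$, its contribution tends to $1/\pi^2>1/10$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. In the remaining case, the chosen value has sub-density $K\Phi^{K-1}\phi$ on the negative axis, where it is increasing and at most $\phi(0)$. On the positive axis, the sub-density is $c\phi$ for some $c\le2$. Its total variation as a function is thus at most $3$. Integration by parts bounds the absolute value of its contribution by $3h$, uniformly in $K$. ∎

### Proof of Theorem 3

We give the learner noisy rewards for all arms of earlier rounds. This can only help it. Its data then consist of at most $TK$ independent labeled samples, which are independent of the current features. Constants may depend on $K$, $r$ and $s$.

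**The nonparametric term.** We use Assouad's method. Fix $\Theta$, put $1/h=\lceil T^{1/(2s+r)}\rceil+1$, and divide $[0,1]^r$ into cubes $B$ of side $h$ with centers $z_B$. Let $\chi$ be a smooth function with values in $[0,1]$, supported in $(-\frac12,\frac12)^r$ and equal to $1$ on $[-\frac14,\frac14]^r$. For independent uniform signs $\tau_B$, set

$$
f(z)=a\sum_{i=1}^r\rho(z_i)+a'h^s\sum_B\tau_B\,\chi\big((z-z_B)/h\big).
$$

Assumption 1 holds when $a$ and $a'$ are small constants.

For $k=2$, the first sum contributes $a\,\mathbb E[\rho''(Z)]\Theta\Theta^\top$ to the second block of $A$, and $\mathbb E\rho''(Z)=\mathbb E[Z\rho'(Z)]<0$. For $r=k=1$, it contributes $a\,\mathbb E[\rho'(Z)]\theta$. The second sum changes $A$ by at most $Ma'$. So Assumption 3 holds when $a'/a$ is small. We also require $a'\le K^{-3/2}/4$.

Flipping one sign changes the law of the data by a KL divergence of at most $2TKa'^2h^{2s+r}\le2Ka'^2$. By Pinsker's inequality and convexity,

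$$
\mathbb E\big|\mathbb E[\tau_B\mid\text{data}]\big|\le a'\sqrt K\le\frac1{4K}.
$$

With constant probability, all $K$ current indices lie where some bump $\chi$ equals $1$, and arms $1$ and $2$ lie in different cubes. Condition on such features. The largest available sign has mean at least $1/2$. The selected sign has mean at most $K\cdot\frac1{4K}=\frac14$. Each round therefore has expected regret $\Omega(h^s)$, which proves the first claim.

**The dimension term.** For bounded $d$, the first claim suffices, so let $d$ be large. Define $\lambda$ by $Ke^{-\lambda^2/2}=1/3200$. Use the link $f_h$ with $h=c_1\sqrt{d/T}$, where $c_1$ is small. Draw $\theta$ uniformly from

$$
\mathcal P=\big\{\sqrt{1-4\lambda^2h^2}\,e_1+2\lambda h\,u:\ u\in\mathcal U\big\}.
$$

Here $\mathcal U$ is a $\frac12$-separated set of $e^{\Omega(d)}$ unit vectors orthogonal to $e_1$. Distinct points of $\mathcal P$ satisfy $\lambda h\le\|\theta-\theta'\|\le4\lambda h$ and $\|\theta+\theta'\|\ge\lambda h$. The functions $\cos(\theta^\top X/h)$ thus have pairwise inner products at most $e^{-\lambda^2/2}$.

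Given the data and the learner's coins, the selected feature has a density $q\le K$ relative to $P$, so $\mathbb Eq^2\le K$. Let

$$
\mathcal G=\big\{\theta'\in\mathcal P:\ \mathbb E[q(X)\cos(\theta'^\top X/h)]\ge1/40\big\}.
$$

The Cauchy–Schwarz inequality gives

$$
|\mathcal G|^2/1600\le K\big(|\mathcal G|+|\mathcal G|^2e^{-\lambda^2/2}\big),
$$

so $|\mathcal G|\le3200K$.

Since $f_h$ is $1$-Lipschitz, the pairwise KL divergences of the data are at most $8TK\lambda^2h^2$. Fano's inequality for lists yields

$$
\Pr(\theta\in\mathcal G)\le\frac{8K\lambda^2c_1^2d+\log2}{\log\big(|\mathcal P|/(3200K)\big)}\le\frac1{40}.
$$

Thus $\mathbb E\cos(\theta^\top X^t/h)\le1/20$ in every round. Lemma 4 gives average regret at least $hT/40=\Omega(\sqrt{dT})$. ∎

### Proof of Theorem 4

We use the following Gaussian splitting identity, a form of data fission (Leiner et al. 2025).

**Lemma 5.** *Let $w\sim N(\Lambda\theta,\Lambda)$, and suppose that $\Lambda'=\Lambda-qq^\top\succ0$. For an independent $g\sim N(0,1)$, put*

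$$
o=q^\top\Lambda^{-1}w+\sqrt{1-q^\top\Lambda^{-1}q}\;g,\qquad w'=w-oq.
$$

*Then $o\sim N(q^\top\theta,1)$ and $w'\sim N(\Lambda'\theta,\Lambda')$ are independent.*

*Proof.* The variables are jointly Gaussian with the stated means. We have $\operatorname{Var}o=1$ and $\operatorname{Cov}(w,o)=q$. Hence $\operatorname{Cov}(w',o)=0$ and $\operatorname{Cov}(w')=\Lambda'$. ∎

Suppose that a learner meets the bound in Theorem 4. We may assume $\xi\le1$. We will build a distinguisher that contradicts Assumption 5.

**Step 1: parameters.** Given the dimension $n$ in Assumption 5, let $d=\lceil n^{2/\xi}\rceil$, and choose $c'$ so that $\beta\le1/T$. Set

$$
h_*=\min\Big\{\Big(\frac dT\Big)^{1/3},\Big(\frac{2^Kd}T\Big)^{1/2}\Big\},\quad h=d^{-\xi/2}h_*,\quad N=T(h_*+2^{-K}),\quad \sigma^2=\frac1{N\log^2d}.
$$

Then $d\le Nh_*^2\le2d$. It follows that

$$
N\ge d,\qquad \sigma\sqrt d=\Theta(h_*/\log d),\qquad \delta_0:=2\pi\gamma h=o(\sigma\sqrt d).\tag{5}
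$$

The assumed regret is at most $d^{-\xi}Th_*=o(Th)$.

**Step 2: the real experiment.** Run the learner on $f_h$ with $\theta$ uniform on the sphere. For the analysis only, also draw $z_1\sim N(\theta,\sigma^2I)$ and independent errors $e_a^t\sim N(0,\beta^2)$. Define

$$
\varphi_a^t=\theta^\top X_a^t/h+2\pi e_a^t,\qquad q_t=\tfrac12\rho'(z_1^\top X^t)X^t,\qquad \Delta_t=\max_a|(\theta-z_1)^\top X_a^t|.
$$

Gaussian maximal inequalities, (5), and $\log K=O(\log d)$ give $\mathbb E\Delta_t^2=O(h_*^2)$ and $\mathbb E\Delta_t^4=O(h_*^4)$.

The first sum in Lemma 4 is nonnegative, so

$$
\frac1T\sum_t\mathbb E\cos\varphi^t_{a_t}\ge\frac1{10}-o(1).\tag{6}
$$

Lemma 4 also bounds that first sum by $2R(T)+hT\le2Th_*$. Moreover, $\max_a\rho(\theta^\top X_a^t)=1$ except with probability $2^{-K}$. Using (4) and $|\rho''|\le1$,

$$
\sum_t\mathbb E\rho'(z_1^\top X^t)^2\le2\sum_t\mathbb E\rho'(\theta^\top X^t)^2+2\sum_t\mathbb E\Delta_t^2=O(N).
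$$

By Markov's inequality, the weights $\frac14\rho'(z_1^\top X^t)^2\in[0,1]$ sum to at most $N'=\lceil N\sqrt{\log d}\rceil$ with probability $1-o(1)$. Such a weight vector is a convex combination of indicators of sets of size at most $N'$.

A standard Gaussian matrix with $d$ columns and at most $N'$ rows has norm exceeding $\sqrt{N'}+\sqrt d+u$ with probability at most $e^{-u^2/2}$ (Davidson and Szarek 2001). Take a union bound over all subsets of at most $N'$ of the $TK$ features. With probability $1-o(1)$,

$$
\Big\|\sum_tq_tq_t^\top\Big\|=O\big(N'\log(TK)+d\big)\le\tfrac12\sigma^{-2}.\tag{7}
$$

**Step 3: the linearized experiment.** Keep all the definitions above, but replace the reward by

$$
\tfrac12\rho(z_1^\top X^t)-q_t^\top z_1+\tfrac h2\cos\varphi^t_{a_t}+o_t,\qquad o_t\sim N(q_t^\top\theta,1).\tag{8}
$$

The conditional mean changes by at most $\Delta_t^2/4+\pi h\max_a|e_a^t|$. By the chain rule, the KL divergence between the two joint laws is

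$$
O(Th_*^4+TKh^2\beta^2)=O\big((d^4/T)^{1/3}+h^2\big)=o(1).
$$

This is where $c>4$ is used. By Pinsker's inequality, (6) and (7) also hold in the linearized experiment.

**Step 4: embedding the samples.** The distinguisher draws a uniform unit vector $\theta_0$ and sets $z_i=\theta_0+\sigma g_i$ for independent $g_1,g_2\sim N(0,I_d)$. Let $V=\operatorname{span}(z_1,z_2)$, let $v$ be the projection of $\theta_0$ onto $V$, and put $\delta=\|\theta_0-v\|$.

The Gram matrix of $\theta_0,\ g_1/\sqrt d,\ g_2/\sqrt d$ tends to the identity in probability. Hence, with probability $1-o(1)$,

$$
\delta^2\ge(1-o(1))\min_{x_1,x_2\in\mathbb R}\big[(1-x_1-x_2)^2+\sigma^2d(x_1^2+x_2^2)\big]\ge\sigma^2d/4\ge\delta_0^2.
$$

The distinguisher stops if $\delta<\delta_0$. Otherwise, it draws a uniformly random linear isometry $Q:\mathbb R^{d-2}\to V^\perp$.

For each arm in each round, it takes a new input sample $(x,b)$. It draws $x'\sim N(0,I_{d-2-n})$ and a standard Gaussian vector $x''$ in $V$, and forms

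$$
X=Q(x,x')+x'',\qquad \varphi=2\pi b+\frac{v^\top X+\sqrt{\delta^2-\delta_0^2}\;x'_1}{h}.
$$

In the planted case with secret $u$, define

$$
\theta=v+Q\Big(\delta_0u,\ \sqrt{\delta^2-\delta_0^2},\ 0,\dots,0\Big).
$$

Then $\varphi=\theta^\top X/h+2\pi e$ modulo $2\pi$. On the event $\delta<\delta_0$, for the analysis only, put $\theta=\theta_0$ and generate features and phases directly. This changes probabilities by $o(1)$.

The conditional law of $\theta_0$ given $z_1,z_2$ is invariant under rotations that fix $V$ pointwise. Given $(z_1,z_2,v)$, both $\theta_0-v$ and $\theta-v$ are therefore uniform on the sphere of radius $\delta$ in $V^\perp$. So $(\theta,z_1,z_2)$ has the same law as $(\theta_0,z_1,z_2)$. The features and errors have their prescribed laws and are independent of this triple.

**Step 5: simulating the rewards.** The only term of (8) that the distinguisher cannot compute directly is $o_t$. It starts from $\Lambda=\sigma^{-2}I$ and $w=\sigma^{-2}z_2$. In round $t$, it stops if $\Lambda-q_tq_t^\top\not\succeq\frac12\sigma^{-2}I$. Otherwise, it generates $o_t$ by Lemma 5 and replaces $(\Lambda,w)$ by $(\Lambda',w')$.

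In the planted case, condition on $\theta$, $z_1$, all features and errors, and the learner's coins. Initially $w\sim N(\Lambda\theta,\Lambda)$. Each $q_t$ is determined by the conditioned variables and $o_1,\dots,o_{t-1}$. By induction and Lemma 5, given these earlier outputs, $w$ still has law $N(\Lambda\theta,\Lambda)$ and $o_t$ has law $N(q_t^\top\theta,1)$. The simulation thus agrees with the linearized experiment until it stops. By (7), it stops with probability $o(1)$.

**Step 6: distinguishing.** Let $H$ be the sum of $\cos\varphi^t_{a_t}$ over the completed rounds, divided by $T$. In the planted case, (6) gives $\mathbb EH\ge1/10-o(1)$.

In the null case, the phases of round $t$ are uniform. They are independent of the features, of the selected arm, and of the decision to complete that round. Hence $\mathbb EH=0$.

Answering "planted" with probability $(1+H)/2$ has advantage at least $1/20-o(1)$. The distinguisher uses $TK=\operatorname{poly}(n)$ samples and polynomial time, which contradicts Assumption 5. ∎
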